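# Learning the Spectrum of a Hidden Diffusion at the Parametric Rate from One Noisy, Irregularly Sampled Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

The time scales of a Markov process are encoded in the spectrum of its infinitesimal generator (IG). Guarantees for learning this spectrum usually assume that the full state is recorded on a regular time grid. We remove both assumptions for smooth elliptic diffusions, reversible or not, on closed manifolds of any dimension. The data are $n$ noisy readings of one scalar observable, taken at random times along a single trajectory. The manifold, the generator, the observable, the noise law and the sampling law are all unknown. For an open and dense set of observables, a kernel algorithm recovers the leading eigenvalues with their multiplicities and produces no spurious ones. Its error at semisimple eigenvalues is of order $n^{-1/2}$, which is optimal even if the whole path is observed without noise. The key result is an exact observability theorem: every eigenfunction, evaluated at the hidden state, is the conditional mean of a finite-variance statistic of the readings. This property can fail under uniform sampling.

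## 1. Introduction

The eigenvalues of the IG of a Markov semigroup give the relaxation rates and oscillation frequencies of the process, and its eigenfunctions describe the metastable states. Estimating them from a trajectory is a basic task in molecular kinetics, climate science and neuroscience.

Experiments rarely deliver the state. In single-molecule fluorescence, for instance, a molecule diffuses through a space of conformations that is never seen. Photons arrive at random times, and each carries one bit about one distance (Gopich and Szabo, 2009). Such a record is not Markovian. The hidden semigroup also has infinitely many eigenvalues, so no finite-state model describes it exactly. We ask how much statistical accuracy is lost in this situation, and show that for a generic observable the loss is a constant factor.

**Related work.** Kernel methods come with spectral guarantees for transfer operators (Kostic et al., 2023) and for self-adjoint generators (Kostic et al., 2024). Our starting point is the work of Kostic et al. (2025), who learn the resolvent of a sectorial IG through a Laplace transform. They name two open problems: a single trajectory sampled non-uniformly, and partial observation. The later Toeplitz framework of Kostic et al. (2026) also uses equally spaced states. Kachaiev et al. (2026) give further single-trajectory regression bounds. Random sampling of the full state was studied by Duffie and Glynn (2004) for parametric models and by Chorowski and Trabs (2016) for scalar diffusions.

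For deterministic systems, a generic scalar observable determines the state through its delays (Takens, 1981; Aeyels, 1981), and delays also recover Koopman eigenfunctions (Das and Giannakis, 2019). The stochastic embedding theorem of Stark et al. (2003) conditions on the realization of the forcing, which is unavailable here.

Spectral methods for hidden Markov models factor the covariance between past and future (Hsu et al., 2012; Song et al., 2010; Wu et al., 2015). We use the same factorization, but their analyses assume that it has finite rank. In nonlinear filtering, van Handel (2009) and Kim and Mehta (2024) characterize observability as the *density* of a space of conditional means. Density alone gives no rate.

**Contributions.** We solve both open problems at once for elliptic diffusions on closed manifolds.

1. We prove that the space of conditional means *contains the range of every transfer operator* (Theorem 4.1). The hypothesis is a condition at one point of the state space, and it is generic (Proposition 4.2).
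2. We give a kernel algorithm whose cost does not involve the state dimension. It learns eigenvalues and eigenfunctions at rate $n^{-1/2}$ (Theorems 6.1 and 6.2). No finite-rank assumption or source condition is imposed.
3. We show that the eigenvalue rate is optimal (Proposition 6.3), and that exact observability can fail on a uniform grid (Proposition 4.3).

| Work | Process | Observed | Sampling | Guarantee |
|---|---|---|---|---|
| Kostic et al. (2025) | sectorial IG | full state | uniform, step $\to0$ | $n^{-\alpha/(3\alpha+2\beta)}$ up to logarithms, plus a rank bias |
| Kostic et al. (2026) | stochastic or deterministic | full state | uniform | consistency |
| Chorowski and Trabs (2016) | scalar diffusion | full state | random | rates for the coefficients |
| Hsu et al. (2012) | finite state space | noisy output | discrete time | rates for prediction |
| This paper | elliptic diffusion, closed manifold | one noisy scalar | random, unknown law | $n^{-1/2}$ for the spectrum |

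*Table 1. Comparison with earlier guarantees. The parameters $\alpha,\beta$ describe regularity and kernel decay.*

## 2. Background

**Markov theory.** Let $\mathcal X$ be a compact connected Riemannian manifold of dimension $d\ge1$, without boundary. We consider the diffusion $(X_t)$ with generator
$$L=\Delta+b\cdot\nabla ,$$
where $b$ is a smooth vector field. Every elliptic diffusion with smooth coefficients has this form for a suitable metric. The invariant law $\pi$ has a smooth positive density, and we take $X$ stationary. Norms of functions are those of $L^2_\pi$ unless indicated.

The transfer operators $A_t=e^{tL}$ are contractions. For $t>0$ they are injective and Hilbert–Schmidt. On centred functions, $\|A_tf\|\le e^{-w_\star t}\|f\|$ for some $w_\star>0$. The adjoint $L^*=\Delta+b^*\cdot\nabla$ generates the time-reversed process. Writing $\Gamma(f,g)=\nabla f\cdot\nabla g$ and identifying functions with multiplication operators, we have
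$$[[L,f],g]=2\,\Gamma(f,g).\tag{1}$$

**Spectral decomposition.** The spectrum of $L$ consists of eigenvalues $\lambda$ with finite-dimensional generalized eigenspaces $E_\lambda$. Since $\operatorname{Re}\langle Lf,f\rangle=-\|\nabla f\|^2$ and $|\operatorname{Im}\langle Lf,f\rangle|\le C\|\nabla f\|\|f\|$, they satisfy
$$\operatorname{Re}\lambda\le0,\qquad |\operatorname{Im}\lambda|\le C|\operatorname{Re}\lambda|^{1/2}.\tag{2}$$
Let $k_\lambda$ be the size of the largest Jordan block of $\lambda$. Thus $k_\lambda=1$ if $\lambda$ is simple or if the process is reversible.

**Example 2.1 (Overdamped Langevin).** On the flat torus with angle coordinates $x_1,\dots,x_d$, take $L=\Delta-\nabla V\cdot\nabla$. This models the dihedral angles of a molecule. A natural partial observable is $h(x)=\cos x_1$.

## 3. Problem formulation

We observe times $\tau_0<\dots<\tau_n$ and real readings $Y_0,\dots,Y_n$. Let $S_i=\tau_i-\tau_{i-1}$ denote the gaps. For the analysis we extend the stationary sequence $(X_{\tau_i},Y_i,S_i)$ to all $i\in\mathbb Z$.

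**(RS)** *Random sampling.* The gaps are positive, i.i.d. with law $\nu$, and independent of $X$. On some interval $(0,t_0]$ with $t_0\le1/2$, the law $\nu$ has a positive $C^1$ density $p$ such that
$$1/p(s)+|p'(s)|\le\exp\big(C\log^2(1/s)\big).$$

**(NR)** *Noisy readings.* Given the path and the times, the $Y_i$ are independent, and $Y_i$ is drawn from a fixed Markov kernel evaluated at $X_{\tau_i}$. Its conditional mean is $h(X_{\tau_i})$ for a smooth function $h$, and its conditional second moment is at most $c_Y$.

Condition (RS) covers exponential, gamma, Weibull and log-normal gaps, and gaps uniform on an interval $(0,T)$. The mean gap may be as large as one likes. Condition (NR) covers additive noise of finite variance and one-bit readings. Photon records correspond to exponential gaps and Bernoulli readings.

Some condition on $h$ is necessary, since $h$ might ignore an independent component of $X$. Consider the real unital algebra of differential operators generated by $L$ and $h$. It is an associative analogue of the estimation algebra of filtering theory (Brockett, 1981). Let $\mathcal M$ be the set of multiplication operators in it. Then $\mathcal M$ is an algebra of functions containing $h$, and it is closed under $\Gamma$ by (1).

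**(OB)** *One observable point.* There are $x_0\in\mathcal X$ and $\Phi=(g_1,\dots,g_q)\in\mathcal M^q$ such that $d\Phi(x_0)$ is injective and $\Phi(x)\ne\Phi(x_0)$ for all $x\ne x_0$.

The algorithm uses neither $\Phi$ nor $x_0$.

We now define features of the record. The kernel $e^{-|s-s'|}$ has reproducing kernel Hilbert space $H^1(\mathbb R)$, with unit feature vectors $\kappa(s)$. Fix $a>0$ with $a^2c_Y\le1/2$, and let $\mathcal H=\bigoplus_{m\ge0}H^1(\mathbb R)^{\otimes m}$. The future and past features at index $i$ are
$$\phi_i^+=\bigoplus_{m\ge0}\ \bigotimes_{l=1}^m aY_{i+l}\,\kappa(S_{i+l}),\qquad 
\phi_i^-=\bigoplus_{m\ge0}\ \bigotimes_{l=1}^m aY_{i-l}\,\kappa(S_{i-l+1}).$$
Level $m$ has second moment at most $2^{-m}$, so $\mathbb E\|\phi_i^\pm\|^2\le2$. Define bounded operators $F,B:\mathcal H\to L^2_\pi$ by
$$Fv(x)=\mathbb E[\langle v,\phi_0^+\rangle\mid X_{\tau_0}=x],\qquad Bv(x)=\mathbb E[\langle v,\phi_0^-\rangle\mid X_{\tau_0}=x].$$
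Spaces are complexified when needed. By the Markov property,
$$F(v_1\otimes\dots\otimes v_m)=a^m\int\prod_{l=1}^mv_l(s_l)\;A_{s_1}h\,A_{s_2}h\cdots A_{s_m}h\,\mathbf 1\;\nu^{\otimes m}(ds).\tag{3}$$
The same formula holds for $B$, with $A_s^*$ in place of $A_s$.

## 4. Approach and main results

The range of $F$ consists of functions of the hidden state that can be estimated from the record without bias and with finite variance. Our main theorem shows that this range is large.

**Theorem 4.1 (Exact observability).** *Assume (RS), (NR) and (OB). For every $t>0$ there is $C_t<\infty$ such that*
$$\|A_t^*u\|\le C_t\|F^*u\|_{\mathcal H},\qquad \|A_tu\|\le C_t\|B^*u\|_{\mathcal H}\qquad\text{for all }u\in L^2_\pi .\tag{4}$$
*Equivalently, $A_t=FZ_t$ and $A_t^*=BZ_t'$ for bounded operators $Z_t,Z_t'$. In particular, every generalized eigenfunction of $L$ lies in the range of $F$.*

The equivalence is the factorization lemma of Douglas (1966). The inequalities are proved in Appendix A.

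*Proof sketch.* Short gaps give finite-difference approximations of $L$, and hence of multiplication by any element of $\mathcal M$. Composing about $N^{5/4}$ of these produces localized waves of frequency $N$ near $x_0$, with small *relative* error, at cost $\exp(CN^{4/3})$. A weighted energy estimate then controls the solution $A_t^*u$ near $x_0$ up to an error $e^{-cN}$. A Carleman estimate carries this control to all of $\mathcal X$ in time of order $1/N$. We iterate with $N=j^2$. The times are summable, and the accumulated gain $e^{-cj^3}$ beats the cost $e^{Cj^{8/3}}$. $\square$

**Proposition 4.2 (Genericity).**

*(i) For every $L$, condition (OB) holds for all $h$ in an open dense subset of $C^\infty(\mathcal X)$. One can take $\Phi=(h_0,\dots,h_{d+1})$, where $h_0=h$ and $h_{j+1}=\Gamma(h,h_j)$.*

*(ii) In Example 2.1, with $h=\cos x_1$, condition (OB) holds for all $V$ in an open dense subset of $C^\infty$.*

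Irregular sampling is essential to Theorem 4.1.

**Proposition 4.3 (Uniform sampling).** *Let $\mathcal X$ and $L$ be real analytic, and let $h:\mathcal X\to(0,1)$ be smooth and nowhere analytic. Suppose the gaps are constant and the readings are Bernoulli. Then no eigenfunction with $\lambda\neq0$ is the conditional mean, given $X_{\tau_0}$, of a square-integrable function of $(Y_1,Y_2,\dots)$.*

Nowhere analytic functions are dense in $C^\infty$, so such an $h$ can satisfy (OB). Both propositions are proved in Appendix B.

To use Theorem 4.1, fix a lag $t>0$ such that $I=[t,2t]$ has $\nu(I)>0$. Define the truncated Laplace transforms
$$Q=\int_IA_s\,\nu(ds),\qquad q(z)=\int_Ie^{sz}\,\nu(ds).$$
On $E_\lambda$ the operator $Q$ acts as $q(L)$. Past and future are independent given the state, so
$$H_0:=\mathbb E[\phi_0^-\otimes\phi_0^+]=B^*F,\qquad H_1:=\mathbb E[\mathbf 1_I(S_1)\,\phi_0^-\otimes\phi_1^+]=B^*QF,$$
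where $(x\otimes y)v=\langle v,y\rangle x$.

Write $Q=A_{t/3}\big(\int_IA_{s-2t/3}\,\nu(ds)\big)A_{t/3}$ and apply Theorem 4.1 to the two outer factors. This gives a Hilbert–Schmidt operator $Z$ on $\mathcal H$ with
$$Q=FZB^*,\qquad\text{and hence}\qquad H_1=H_0ZH_0 .\tag{5}$$
So the hidden dynamics satisfy an exactly specified linear regression between two covariances of the observed record.

## 5. Learning algorithm

Let $\hat\phi_i^\pm$ be $\phi_i^\pm$ with the levels that need unavailable data set to zero. Define
$$\hat H_0=\frac1n\sum_{i=0}^{n-1}\hat\phi_i^-\otimes\hat\phi_i^+,\qquad 
\hat H_1=\frac1n\sum_{i=0}^{n-1}\mathbf 1_I(S_{i+1})\,\hat\phi_i^-\otimes\hat\phi_{i+1}^+,\qquad 
\hat q(z)=\frac1n\sum_{i=1}^n\mathbf 1_I(S_i)e^{zS_i}.$$
We solve (5) by ridge regression:
$$\hat Z=\operatorname*{argmin}_{Z'}\ \|\hat H_0Z'\hat H_0-\hat H_1\|_{\rm HS}^2+\gamma\|Z'\|_{\rm HS}^2,\qquad \hat G=\hat Z\hat H_0.\tag{6}$$
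Given a cutoff $\Lambda>0$, we look for eigenvalues in the rectangle
$$\Omega=\{z:\ -\Lambda\le\operatorname{Re}z\le1,\ \ |\operatorname{Im}z|\le1/(2t)\}.$$

**Algorithm 1.** *Input:* the record and the parameters $a,t,\gamma,\Lambda$.

1. Compute the Gram matrices of the features, indexed by $0\le i,j\le n$, from
$$K^+_{ij}=1+a^2Y_{i+1}Y_{j+1}e^{-|S_{i+1}-S_{j+1}|}K^+_{i+1,j+1},\qquad K^-_{ij}=1+a^2Y_{i-1}Y_{j-1}e^{-|S_i-S_j|}K^-_{i-1,j-1}.$$
The boundary values are $K^+_{ij}=1$ if $\max(i,j)=n$, and $K^-_{ij}=1$ if $\min(i,j)=0$.
2. Represent $\hat H_k$ by the matrix $(K^-)^{1/2}D_k(K^+)^{1/2}$, where $D_0=\frac1n\sum_{i<n}e_ie_i^\top$ and $D_1=\frac1n\sum_{i<n}\mathbf 1_I(S_{i+1})e_ie_{i+1}^\top$.
3. Compute the singular value decomposition $\hat H_0=\sum_i\sigma_i\,\ell_i\otimes r_i$. In the basis $(r_i)$, form
$$\hat G_{ij}=\frac{\sigma_i\sigma_j^2\,\langle\hat H_1r_j,\ell_i\rangle}{\sigma_i^2\sigma_j^2+\gamma}.$$
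4. For each nonzero eigenvalue $\hat\mu$ of $\hat G$, counted with algebraic multiplicity, solve $\hat q(\hat\lambda)=\hat\mu$ in $\Omega$. If there is a solution, output it with a unit eigenvector $\hat v$ for $\hat\mu$.

Step 1 costs $O(n^2)$ operations, and Steps 2 and 3 and the eigendecomposition cost $O(n^3)$ by dense linear algebra. The recursion is of the same type as that of the Volterra kernel of Gonon et al. (2022), with the gaps added as inputs.

## 6. Statistical learning guarantees

Let $J=A_tF$. For a record independent of the training data,
$$J\hat v(x)=\mathbb E[\langle\hat v,\phi_0^+\rangle\mid X_{\tau_0-t}=x].$$
Thus $J\hat v$ is the function of the hidden state estimated by the statistic $\langle\hat v,\phi_0^+\rangle$. The operator $J$ plays the role that the injection of the hypothesis space into $L^2_\pi$ plays under full observation.

Below, constants may depend on the model and on $a,t,\Lambda$. They do not depend on $n$ or $\delta$.

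**Theorem 6.1 (Operator error).** *Assume (RS), (NR) and (OB). Let $\delta\in(0,1)$, suppose $\varepsilon:=(\delta n)^{-1/2}\le1$, and take $\gamma=\varepsilon^2$. With probability at least $1-\delta$,*
$$\|QJ-J\hat G\|_{\rm HS}\le C\varepsilon .$$

To pass from $Q$ to $L$ we use a condition on the tuning parameters.

**(LG)** *Lag and cutoff.* Every eigenvalue with $\operatorname{Re}\lambda\ge-2\Lambda-1/t$ has $|\operatorname{Im}\lambda|<1/(2t)$. No eigenvalue has $\operatorname{Re}\lambda=-\Lambda$.

The first requirement holds for every $t$ when the process is reversible. By (2), it holds for all small $t$ in general. The lag is not tied to the mean sampling rate and does not shrink with $n$.

**Theorem 6.2 (Spectral rates).** *In the setting of Theorem 6.1, assume also (LG). There are $\varepsilon_0>0$ and $C$ such that, if $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-\delta$. The outputs $(\hat\lambda,\hat v)$ of Algorithm 1 correspond one-to-one to the eigenvalues $\lambda$ of $L$ with $\operatorname{Re}\lambda>-\Lambda$, counted with algebraic multiplicity, and*
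$$|\hat\lambda-\lambda|\le C\varepsilon^{1/k_\lambda},\qquad \operatorname{dist}\Big(\frac{J\hat v}{\|J\hat v\|},E_\lambda\Big)\le C\varepsilon .$$
*In particular, $|\hat\lambda-\lambda|\le C(\delta n)^{-1/2}$ at every semisimple eigenvalue.*

**Proposition 6.3 (Lower bound).** *Suppose $\mathbb ES_1<\infty$, and let $\lambda\ne0$ be an algebraically simple eigenvalue of $L$. There are a smooth vector field $\beta$ and $c>0$ with the following property. Let $L_n=L+n^{-1/2}\beta\cdot\nabla$, and let $\lambda_n$ be its eigenvalue nearest to $\lambda$. For large $n$, every estimator $\tilde\lambda$ satisfies*
$$\max\Big\{\mathbb P_L\big(|\tilde\lambda-\lambda|\ge cn^{-1/2}\big),\ \mathbb P_{L_n}\big(|\tilde\lambda-\lambda_n|\ge cn^{-1/2}\big)\Big\}\ge\tfrac14 .$$
*This remains true if $\tilde\lambda$ is also given the whole path of $X$ on $[\tau_0,\tau_n]$.*

The proofs are in Appendix C. The map $\Phi$ of Proposition 4.2(i), and its expression through (1), do not depend on the drift. For these observables the upper bound at $\lambda$ therefore holds uniformly along $L_n$, and the two rates match.

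**Comparison to other approaches.** The eigenvalue bound of Kostic et al. (2025) contains a rank-reduction bias and assumes a source condition relating the generator to the kernel. Their class of processes is wider than ours. On our class, Theorem 6.2 has no bias term and a faster rate, and it needs only one noisy scalar. The counterpart of the source condition is (5), which is proved here.

The higher levels of the features cannot be dropped. Suppose $L$ is reversible, $d\ge2$, and only the levels $m\le1$ are kept, as in methods based on two-time correlations. If (4) held, then by (3) all eigenvalues would be simple. Moreover, some nonzero bounded holomorphic function on the left half-plane would vanish at all nonzero eigenvalues but one. This forces $\sum_j1/|\lambda_j|<\infty$, contrary to Weyl's law. It is the classical Müntz obstruction in the moment method of Fattorini and Russell (1971).

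## 7. Conclusion

One generic noisy observable, sampled at random times, suffices to learn the leading spectrum of an elliptic diffusion at the rate available under complete observation.

The result has limits. The exponent does not depend on the dimension, but the constants do, and those produced by the proof may be very large. We have not tested the algorithm numerically. The proof uses compactness, ellipticity and the occurrence of arbitrarily short gaps. It does not cover underdamped Langevin dynamics or detectors with a dead time. Proposition 4.3 rules out exact observability on a uniform grid, but it is not a lower bound on the estimation rate there.

---

# Supplementary Material

Appendix A proves the observability theorem. Appendix B proves Propositions 4.2 and 4.3, and Appendix C proves the statistical results. Auxiliary symbols are local to each proof, and the constants $c,C>0$ may change from line to line.

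## A. Exact observability

Taking adjoints shows that $(L^*,h)$ and $(L,h)$ have the same algebra $\mathcal M$. It therefore suffices to prove the first inequality in (4), and we may take $u$ real.

Subtracting constants and reordering, assume that $\Phi(x_0)=0$ and that $y=(g_1,\dots,g_d)$ is a chart near $x_0$. Put $\rho=|\Phi|^2$. Then $\rho\in\mathcal M$, and $\rho$ vanishes only at $x_0$.

### A.1 Synthesis of localized waves

Generating new multipliers through $\Gamma$ is related to saturation arguments in bilinear control (Duca and Nersesyan, 2021). Here we need a bound on the cost, and an error that is small relative to an exponential weight.

**Lemma A.1.** *Let $K$ be sufficiently large, and let $\theta=-N\rho+i\xi\cdot y$ with $0\le N\le K$ and $\xi\in\mathbb R^d$, $|\xi|\le K$. There is a function $W$ such that:*

*(a) $\|e^{-\theta}W-1\|\le K^{-d}$;*

*(b) for every $t\in[0,t_0/2]$, we have $A_tW=Fv$ for some $v$ with $\|v\|_{\mathcal H}\le\exp(K^{4/3})$.*

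*Proof.* Constants below do not depend on $K,N,\xi$. Put
$$m=\lceil K^{5/4}\rceil,\qquad \psi=\theta/m,\qquad \eta=K^{-d-2},\qquad P=\sum_{k=0}^{4d+7}\psi^k/k!.$$
Since $\|\psi\|_\infty\le CK^{-1/4}$, we have
$$\|e^{-\psi}P-1\|_\infty\le C\eta.\tag{7}$$
The function $P$ is a combination, with bounded coefficients, of finitely many fixed monomials in $\rho$ and $y$. These monomials lie in $\mathcal M$. Hence $P=\mathfrak p(L,h)$ as operators, where $\mathfrak p$ is a noncommutative polynomial with bounded coefficients and degree at most a fixed $r\ge1$.

*Step 1: conjugated semigroups.* For $0\le j\le m$, let $L_j=e^{-j\psi}Le^{j\psi}$. Then $L_j-L$ has order one, and its coefficients are $O(K^2)$ in every $C^k$ norm. By the inequalities of Gårding and Young, $f_s=e^{sL_j}f$ satisfies
$$\frac d{ds}\|f_s\|_{H^k}^2+c_k\|f_s\|_{H^{k+1}}^2\le C_kK^4\|f_s\|_{H^k}^2 ,$$
where $H^0=L^2_\pi$. Consequently, for $0<s\le2K^{-4}$,
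$$\|e^{sL_j}\|_{H^k\to H^k}\le e^{C_kK^4s},\qquad \|e^{sL_j}\|_{L^2\to H^k}\le C_ks^{-k/2}.\tag{8}$$

*Step 2: one factor.* Fix a smooth probability density $\zeta$ supported in $[1,2]$. Set
$$\sigma=\eta K^{-4},\qquad \delta=\eta K^{-4r}\sigma^{2r},\qquad \zeta_\delta(s)=\delta^{-1}\zeta(s/\delta),$$
and define the operators
$$L^\delta=\frac{A_\delta-\mathrm{Id}}\delta,\qquad h^\delta=\Big(\int\zeta_\delta(s)A_s\,ds\Big)h,\qquad E=\mathfrak p(L^\delta,h^\delta)\,A_\sigma .$$
Conjugation by $e^{j\psi}$ turns $L^\delta$ into $\delta^{-1}\int_0^\delta e^{sL_j}L_j\,ds$, and $h^\delta$ into $\big(\int\zeta_\delta(s)e^{sL_j}ds\big)h$. By (8), these two operators map $H^{k+4}$ to $H^k$ with norm at most $C_kK^4$. In the same norm they differ from $L_j$ and $h$, respectively, by at most $C_k\delta K^4$.

Multiplication operators are unchanged by conjugation, so $\mathfrak p(L_j,h)=P$. Replacing the letters of $\mathfrak p$ one at a time gives
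$$\big\|e^{-j\psi}\mathfrak p(L^\delta,h^\delta)e^{j\psi}-P\big\|_{H^{4r}\to L^2}\le C\delta K^{4r}.$$
Let $E_j=e^{-(j+1)\psi}Ee^{j\psi}$. The last bound, together with (7) and (8), yields
$$\|E_j-e^{\sigma L_j}\|_{L^2\to L^2}\le C\delta K^{4r}\sigma^{-2r}+C\eta\le C\eta .$$
Also $\|e^{\sigma L_j}\|_{L^2\to L^2}\le e^{C\eta}$ and $\|e^{\sigma L_j}\mathbf 1-\mathbf 1\|\le C\sigma K^2$. Therefore
$$\|E_j\|_{L^2\to L^2}\le1+C\eta,\qquad \|E_j\mathbf 1-\mathbf 1\|\le C\eta .$$

*Step 3: the product.* Put $W=E^m\mathbf 1$. Then $e^{-\theta}W=E_{m-1}\cdots E_0\mathbf 1$, and
$$\|e^{-\theta}W-1\|\le\sum_{j<m}\|E_{m-1}\cdots E_{j+1}\|\,\|E_j\mathbf 1-\mathbf 1\|\le Cm\eta(1+C\eta)^m .$$
This is at most $K^{-d}$ for large $K$, which proves (a).

*Step 4: the cost.* Expand $A_tE^m\mathbf 1$, using $A_s\mathbf 1=\mathbf 1$. The result is a combination of terms
$$A_{t_1}h^\delta A_{t_2}h^\delta\cdots A_{t_l}h^\delta\,\mathbf 1,\qquad 0\le l\le rm,\quad 0\le t_i\le t+m(\sigma+r\delta).$$
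The absolute values of the coefficients sum to at most $(C\delta^{-r})^m$. By (3), each term equals $F(v_1\otimes\dots\otimes v_l)$ with
$$v_i(s)=\frac{\zeta_\delta(s-t_i)}{a\,p(s)} .$$
For large $K$, these functions are supported in $[\delta,t_0)$. By (RS), $\|v_i\|_{H^1}\le\exp(C\log^2(1/\delta))$. Since $\delta$ is a fixed power of $K$, the total norm is at most $\exp(Cm\log^2K)\le\exp(K^{4/3})$. $\square$

### A.2 Local observation with exponential accuracy

Write $u_t=A_t^*u$ and $\mathcal O=\|F^*u\|_{\mathcal H}$. The next lemma improves the polynomial accuracy of Lemma A.1 to exponential accuracy. It combines an argument in the style of Nash (1958) with the exponential weights of Davies (1987).

**Lemma A.2.** *There is an open set $\omega\ni x_0$ such that, for all large $N$ and all $0\le t'<t\le t_0/2$ with $t-t'\ge1/N$,*
$$\|u_t\|_{L^2(\omega)}\le e^{CN^{4/3}}\mathcal O+Ce^{-cN}\|u_{t'}\| .$$

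*Proof.* Take a neighbourhood $U$ of $x_0$ on which $y$ is a chart with values in $(-3,3)^d$. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $x_0$. Choose $c_0\in(0,1/2]$ such that $\rho\ge c_0$ on the support of $1-\chi$. Put $w_t=e^{-N\rho}u_t$, so that
$$\|(1-\chi)w_t\|\le e^{-c_0N}\|u_t\|.\tag{9}$$

Let $K\ge N$ and $|\xi|\le K$, and take $\theta,W$ from Lemma A.1. Part (b) gives $|\int u_tW\,d\pi|=|\int u\,A_tW\,d\pi|\le e^{K^{4/3}}\mathcal O$. Part (a) gives $|\int u_t(W-e^\theta)\,d\pi|\le K^{-d}\|w_t\|$. With (9), we obtain
$$\Big|\int\chi w_t\,e^{i\xi\cdot y}\,d\pi\Big|\le e^{K^{4/3}}\mathcal O+K^{-d}\|w_t\|+e^{-c_0N}\|u_t\| .$$
The density of $\pi$ in the chart is smooth and positive, so Parseval's identity gives
$$\|\chi w_t\|^2\le C\sum_{\xi\in\mathbb Z^d,\ |\xi|\le K}\Big|\int\chi w_t\,e^{i\xi\cdot y}d\pi\Big|^2+CK^{-2}\big(\|\nabla w_t\|^2+\|w_t\|^2\big).$$
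The sum has at most $CK^d$ terms. For large $K$, the resulting term $C(K^{-d}+K^{-2})\|w_t\|^2$ can be absorbed. Using (9) again,
$$\|w_t\|^2\le C_1K^{-2}\|\nabla w_t\|^2+CK^d\big(e^{2K^{4/3}}\mathcal O^2+e^{-2c_0N}\|u_t\|^2\big).\tag{10}$$

On the other hand, $2u_tL^*u_t=L^*(u_t^2)-2|\nabla u_t|^2$. Hence
$$\frac d{dt}\|w_t\|^2=\int u_t^2\,L(e^{-2N\rho})\,d\pi-2\|e^{-N\rho}\nabla u_t\|^2\le C_2N^2\|w_t\|^2-\|\nabla w_t\|^2 .$$
Take $K=C_3N$, where $C_3\ge1$ and $C_3^2\ge C_1(C_2+1)$. By (10) and $\|u_t\|\le\|u_{t'}\|$, we have on $(t',t_0/2]$
$$\frac d{dt}\|w_t\|^2\le-N^2\|w_t\|^2+CN^{d+2}\big(e^{CN^{4/3}}\mathcal O^2+e^{-2c_0N}\|u_{t'}\|^2\big).$$
If $t-t'\ge1/N$, Gronwall's inequality and $2c_0\le1$ give
$$\|w_t\|^2\le CN^d\big(e^{CN^{4/3}}\mathcal O^2+e^{-2c_0N}\|u_{t'}\|^2\big).$$
On $\omega=\{\rho<c_0/2\}$ we have $|u_t|\le e^{c_0N/2}|w_t|$. The lemma follows with $c=c_0/4$. $\square$

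### A.3 From an open set to the manifold

The next estimate is due to Fursikov and Imanuvilov (1996). It is usually stated for bounded domains, so we include the standard argument for a closed manifold.

**Lemma A.3.** *For every nonempty open set $\omega$ there is $C$ such that, for $0<T\le1$ and $u\in L^2_\pi$,*
$$\|u_T\|\le e^{C/T}\sup_{0\le t\le T}\|u_t\|_{L^2(\omega)}.$$

*Proof.* By density we may take $u$ smooth. Double integrals are over $(0,T)\times\mathcal X$ with Riemannian volume, which is comparable to $\pi$. Moving the critical points of a Morse function into $\omega$ and rescaling gives a smooth $\eta$ with $|\nabla\eta|\ge1$ outside $\omega$. For parameters $k,s\ge1$, put
$$\vartheta(t)=s\Big(\frac1t+\frac1{T-t}\Big),\qquad r=\vartheta e^{k\eta},\qquad \Theta=2\vartheta\max e^{k\eta}-r .$$
Then $\vartheta\ge4s$, $|\vartheta'|\le\vartheta^2/s$ and $|\vartheta''|\le2\vartheta^3/s^2$.

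The function $v=e^{-\Theta}u_t$ vanishes to infinite order at $t=0$ and $t=T$. It solves $\mathsf Sv+\mathsf Av=b^*\cdot(\nabla v+v\nabla\Theta)$, where
$$\mathsf S=-\Delta-|\nabla\Theta|^2+\Theta_t,\qquad \mathsf A=\partial_t-2\nabla\Theta\cdot\nabla-\Delta\Theta .$$
Integration by parts gives
$$2\iint\mathsf Sv\,\mathsf Av=\iint-4\nabla^2\Theta(\nabla v,\nabla v)+\big(-4\nabla^2\Theta(\nabla\Theta,\nabla\Theta)+4\nabla\Theta\cdot\nabla\Theta_t-\Theta_{tt}+\Delta^2\Theta\big)v^2 .$$
We have $\nabla\Theta=-kr\nabla\eta$ and $-\nabla^2\Theta=r(k^2\,d\eta\otimes d\eta+k\nabla^2\eta)$. So the last expression is at least
$$\iint-C_0kr|\nabla v|^2+\big(4k^4|\nabla\eta|^4-C_0k^3-C_k/s\big)r^3v^2,$$
where $C_0$ is independent of $k,s,T$ and $C_k$ is independent of $s,T$. Pairing $\mathsf Sv$ with $(C_0+1)krv$ and using Young's inequality gives
$$(C_0+1)k\iint r|\nabla v|^2\le\iint(\mathsf Sv)^2+(Ck^3+C_k/s)\iint r^3v^2 .$$
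Combining these bounds with the equation for $v$,
$$\iint kr|\nabla v|^2+\big(4k^4|\nabla\eta|^4-Ck^3-C_k/s\big)r^3v^2\le\iint(\mathsf Sv+\mathsf Av)^2\le C\iint|\nabla v|^2+k^2r^2v^2 .$$
Fix $k$ large, and then $s$ large. The right side is absorbed, leaving $\iint r^3v^2\le C\int_0^T\!\int_\omega r^3v^2$.

The weight $r^3e^{-2\Theta}$ is bounded above, because $\Theta\ge r$. It is at least $e^{-C/T}$ for $t\in[T/3,2T/3]$. Since $\|u_T\|\le\|u_t\|$, the lemma follows. $\square$

### A.4 Proof of Theorem 4.1

We finish with an iteration of the type introduced by Lebeau and Robbiano (1995); see also Miller (2010).

Apply Lemma A.3 on the interval $[t'+T,t'+2T]$, where $T=D/N$ and $D\ge1$. Bound its right side by Lemma A.2. If the constant $D$ is large, the factor $e^{CN/D}$ is at most $e^{cN/2}$. Hence there is $c'>0$ such that, for all large $N$ and whenever $t'+2D/N\le t_0/2$,
$$\|u_{t'+2D/N}\|\le e^{CN^{4/3}}\mathcal O+e^{-c'N}\|u_{t'}\| .$$
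Put $s_j=\sum_{i\ge j}2D/i^2$. Given $t>0$, choose $j_0$ large with $s_{j_0}\le\min(t,t_0/2)$. Taking $N=j^2$ and $t'=s_{j+1}$ gives
$$\|u_{s_j}\|\le e^{Cj^{8/3}}\mathcal O+e^{-c'j^2}\|u_{s_{j+1}}\|\qquad(j\ge j_0).$$
Iterate this inequality. The remainder tends to zero because $\|u_{s_j}\|\le\|u\|$. Thus
$$\|u_t\|\le\|u_{s_{j_0}}\|\le\mathcal O\sum_{j\ge j_0}\exp\Big(Cj^{8/3}-c'\sum_{i=j_0}^{j-1}i^2\Big).$$
The inner sum grows like $j^3/3$, so the series converges. This proves (4). Finally, $A_t$ is invertible on each $E_\lambda$, so $E_\lambda\subset\operatorname{ran}A_t\subset\operatorname{ran}F$. $\square$

## B. Genericity and uniform sampling

### B.1 Proof of Proposition 4.2

(i) Condition (OB) at a given point is open for the $C^1$ topology on $\Phi$. So the set of $h$ for which $(h_0,\dots,h_{d+1})$ satisfies it is open. We prove that it is dense.

Fix a point $x$. After a small perturbation, $\mathsf v=\nabla h$ is nonzero at $x$. In local coordinates, induction on $j$ gives
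$$dh_j=2\,\partial^{j+1}h(\mathsf v,\dots,\mathsf v,\cdot)+(\text{terms in derivatives of }h\text{ of order}\le j),\qquad j\ge1.\tag{11}$$
Changing the Taylor coefficients of $h$ of order $j+1$ at $x$ therefore moves $dh_j(x)$ in any chosen direction. It leaves $dh_0(x),\dots,dh_{j-1}(x)$ unchanged. After finitely many arbitrarily small perturbations, $\Psi=(h_0,\dots,h_{d-1})$ is a diffeomorphism on a neighbourhood $U$ of $x$.

By Sard's theorem, $\Psi(U)$ contains a regular value of $\Psi:\mathcal X\to\mathbb R^d$. Its fibre is a finite set $\{x_0,\dots,x_k\}$ whose only point in $U$ is $x_0$.

Add $\epsilon f$ to $h$. Here $f$ is compactly supported in $U$, has zero $d$-jet at $x_0$, and satisfies $\partial^{d+1}f(\mathsf v,\dots,\mathsf v)\ne0$ at $x_0$. This leaves $\Psi(x_0)$ and $d\Psi(x_0)$ unchanged. For small $\epsilon$ it also leaves the fibre unchanged. By (11), $h_{d+1}(x_0)=dh_d(\mathsf v)(x_0)$ changes by a nonzero multiple of $\epsilon$, while the values $h_{d+1}(x_i)$, $i\ge1$, do not change. So (OB) holds at $x_0$ for all small $\epsilon\ne0$.

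(ii) Conjugating $L$ by a positive function does not change $\mathcal M$. We have
$$e^{-V/2}Le^{V/2}=\Delta-\mathcal U,\qquad \mathcal U=\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$
Write $\mathsf s=\sin x_1$. The algebra generated by $\Delta-\mathcal U$ and $h$ contains $\mathsf s^2=1-h^2$. It contains $\mathsf s\partial_1$, because $[\Delta-\mathcal U,h]=-2\mathsf s\partial_1-h$. It therefore contains $\mathsf s^2\partial_1^2=(\mathsf s\partial_1)^2-h\,\mathsf s\partial_1$. The identity
$$\mathsf s^2[\Delta-\mathcal U,\mathsf s\partial_1]=2h\,\mathsf s^2\partial_1^2-\mathsf s^2\cdot\mathsf s\partial_1+\mathsf s^3(\partial_1\mathcal U)$$
now shows that $g=\mathsf s^3(\partial_1\mathcal U)$ belongs to $\mathcal M$.

It suffices that $g$ lie in the open set of part (i), and this is an open condition on $V$. The perturbations in part (i) only prescribe a finite jet at a point and have small support. They can be made where $\mathsf s\ne0$, so they can be realized by small perturbations of $\mathcal U$.

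Finally, the positive ground state of $-\Delta+\mathcal U$ depends continuously on $\mathcal U$ in $C^\infty$. Writing it as $e^{-V/2}$ shows that every small perturbation of $\mathcal U$ comes, up to an additive constant, from a small perturbation of $V$. $\square$

### B.2 Proof of Proposition 4.3

Let $s$ be the constant gap. Suppose $R=R(Y_1,Y_2,\dots)$ is square-integrable and $\mathbb E[R\mid X_{\tau_0}]=f(X_{\tau_0})$, where $Lf=\lambda f$, $f\neq0$ and $\lambda\neq0$.

For $y\in\{0,1\}$, the variable $R(y,Y_2,\dots)$ is square-integrable, since $h$ is bounded away from $0$ and $1$. Let $r_y$ be its conditional mean given $X_{\tau_1}$. The functions $f,r_0,r_1$ lie in the range of $A_s$, so they are real analytic by parabolic regularity.

We have $f=A_s\big(r_0+h(r_1-r_0)\big)$, and $A_s$ is injective. Hence
$$e^{-\lambda s}f=r_0+h\,(r_1-r_0).$$
If $r_1-r_0$ were nonzero at some point, $h$ would be analytic near that point. So $r_0=r_1=e^{-\lambda s}f$.

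The same argument applies to each $R(y,\cdot)$. By induction,
$$\mathbb E[R\mid X_{\tau_k},Y_1,\dots,Y_k]=e^{-k\lambda s}f(X_{\tau_k}).$$
By (2), $\operatorname{Re}\lambda<0$. So the right side is unbounded in $L^2$ as $k\to\infty$, a contradiction. $\square$

## C. Statistical learning theory

### C.1 Variance of the empirical quantities

**Lemma C.1.** *For $k=0,1$ we have $\mathbb E\|\hat H_k-H_k\|_{\rm HS}^2\le C/n$. Moreover $\mathbb E\sup_\Omega|\hat q-q|^2\le C/n$.*

*Proof.* The squared Hilbert–Schmidt norm is a sum over pairs of levels $(m,m')$. Fix a pair, put $l=m+m'+1$, and let $\xi_i$ be the corresponding block of the $i$-th summand before truncation. The sequence $(\xi_i)$ is stationary, and $\mathbb E\|\xi_i\|^2\le2^{-m-m'}$. The variable $\xi_i$ depends only on the record between the indices $i-m$ and $i+m'+1$.

The transition operator of the chain $(X_{\tau_i})$ has norm at most $\varrho=\mathbb Ee^{-w_\star S_1}<1$ on centred functions. For $j>l$, condition on the states at the facing ends of the two index ranges. The Markov property gives
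$$|\mathbb E\langle\xi_0-\mathbb E\xi_0,\xi_j-\mathbb E\xi_j\rangle|\le\varrho^{\,j-l}\,2^{-m-m'}.$$
For $j\le l$ we use the Cauchy–Schwarz inequality. So the average of $n$ terms has variance at most $Cl\,2^{-m-m'}/n$.

Truncation deletes at most $\min(l,n)$ terms, whose contribution has second moment at most $l\,2^{-m-m'}/n$. Summing over $m,m'$ proves the first claim.

On a circle surrounding $\Omega$ we have $\mathbb E|\hat q(z)-q(z)|^2\le C/n$. Cauchy's formula gives the second claim. $\square$

By Markov's inequality, with probability at least $1-\delta$,
$$\|\hat H_0-H_0\|_{\rm HS}+\|\hat H_1-H_1\|_{\rm HS}+\sup_\Omega|\hat q-q|\le C\varepsilon .\tag{12}$$
The next two proofs are deterministic on this event.

### C.2 Proof of Theorem 6.1

By (12), the operator $Z$ from (5) gives the objective in (6) a value at most $C\varepsilon^2$. Since $\gamma=\varepsilon^2$, the minimizer satisfies $\|\hat Z\|_{\rm HS}\le C$ and $\|\hat H_0\hat G-\hat H_1\|_{\rm HS}\le C\varepsilon$. In particular $\|\hat G\|\le C$, and
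$$\|B^*(QF-F\hat G)\|_{\rm HS}=\|H_1-H_0\hat G\|_{\rm HS}\le C\varepsilon .$$
Apply the second inequality in (4) to $(QF-F\hat G)e$, as $e$ runs through an orthonormal basis of $\mathcal H$. Since $A_t$ commutes with $Q$, we obtain
$$\|QJ-J\hat G\|_{\rm HS}\le C\varepsilon .\tag{13}$$
This proves the theorem. $\square$

### C.3 Proof of Theorem 6.2

*Step 1: no spurious spectrum.* We have $\hat G^2=\hat Z\hat H_0\hat G=\hat ZH_1+O(\varepsilon)$ in operator norm. Also $H_1=B^*\big(\int_IA_{s-t}\,\nu(ds)\big)J$. Therefore
$$\|\hat G^2v\|\le C\|Jv\|+C\varepsilon\|v\|\qquad(v\in\mathcal H).\tag{14}$$

The operator $Q$ is compact, so $0\in\operatorname{Sp}Q$. Fix $r>0$, and let $z$ range over a bounded set with $\operatorname{dist}(z,\operatorname{Sp}Q)\ge r$. By (13),
$$\|Jv\|\le C\|(z-Q)Jv\|\le C\|(z-\hat G)v\|+C\varepsilon\|v\| .$$
Combine this with (14) and the identity $z^2v=\hat G^2v+(z+\hat G)(z-\hat G)v$. For small $\varepsilon$ we get $\|v\|\le C_r\|(z-\hat G)v\|$.

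Since $\hat G$ has finite rank, $z-\hat G$ is invertible, with inverse bounded by $C_r$. As $\|\hat G\|\le C$, the whole spectrum of $\hat G$ lies within distance $r$ of $\operatorname{Sp}Q$.

*Step 2: multiplicities.* Let $\mu\ne0$ be an eigenvalue of $Q$. Fix a small circle that separates $\mu$ from the rest of $\operatorname{Sp}Q$. Let $\Pi$ and $\hat\Pi$ be the Riesz projections of $Q$ and $\hat G$ for this circle. Integrating
$$(z-Q)^{-1}J-J(z-\hat G)^{-1}=(z-Q)^{-1}(QJ-J\hat G)(z-\hat G)^{-1}$$
along it gives
$$\|\Pi J-J\hat\Pi\|\le C\varepsilon.\tag{15}$$
Integrating $z^{-2}(z-\hat G)^{-1}$ shows that $\hat G^2$ has a uniformly bounded inverse on $\operatorname{ran}\hat\Pi$. By (14), $\|Jv\|\ge c\|v\|$ there. So $\Pi J$ is injective on $\operatorname{ran}\hat\Pi$ by (15), and $\operatorname{rank}\hat\Pi\le\operatorname{rank}\Pi$.

The space $\operatorname{ran}\Pi$ is finite-dimensional and invariant under the semigroup. It is therefore the sum of the $E_\lambda$ with $q(\lambda)=\mu$. By Theorem 4.1 it lies in $\operatorname{ran}J$, so $\operatorname{rank}\Pi J=\operatorname{rank}\Pi$. A small perturbation of the fixed operator $\Pi J$ cannot have smaller rank. Hence (15) gives $\operatorname{rank}\hat\Pi\ge\operatorname{rank}\Pi$, and the ranks are equal.

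*Step 3: from $Q$ to $L$.* On the strip $|\operatorname{Im}z|\le1/(2t)$ we have $\cos(s\operatorname{Im}z)>1/2$ for all $s\in I$. Thus $\operatorname{Re}q'>0$ there. Integrating along segments shows that $q$ is injective on the strip, and that
$$|q(z)-q(z')|\ge c|z-z'|\qquad(z,z'\in\Omega).\tag{16}$$
For small $\varepsilon$, (12) shows that some gap lies in $I$. Then $\hat q$ is injective on the strip for the same reason.

On $\Omega$ we have $|q|\ge\frac12\nu(I)e^{-2t\Lambda}$. By (LG), an eigenvalue outside the strip has $|q(\lambda)|\le\nu(I)e^{-2t\Lambda-1}$, which is smaller. So the points of $\operatorname{Sp}Q$ in $q(\Omega)$ are exactly the numbers $q(\lambda)$ with $\lambda\in\operatorname{Sp}L\cap\Omega$, and the corresponding Riesz subspaces are the $E_\lambda$. By (LG), these $\lambda$ are the eigenvalues with $\operatorname{Re}\lambda>-\Lambda$, and they are interior to $\Omega$. The rest of $\operatorname{Sp}Q$ is at positive distance from $q(\Omega)$.

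*Step 4: rates.* Take such a $\lambda$. Let $(\hat\mu,\hat v)$ be an eigenpair of $\hat G$ with $\|\hat v\|=1$ and $\hat\mu$ inside the circle around $q(\lambda)$. Put $f=J\hat v$. By Step 2 and (13),
$$\|f\|\ge c,\qquad\|f-\Pi f\|\le C\varepsilon,\qquad\|(Q-\hat\mu)\Pi f\|\le C\varepsilon .$$
The first two bounds give the eigenfunction estimate. Since $(Q-q(\lambda))^{k_\lambda}=0$ on $E_\lambda$, the third gives $|\hat\mu-q(\lambda)|^{k_\lambda}\le C\varepsilon$.

By (12) and Rouché's theorem, the equation $\hat q(\hat\lambda)=\hat\mu$ has a solution in $\Omega$, which is unique by Step 3. By (12) and (16), it satisfies $|\hat\lambda-\lambda|\le C\varepsilon^{1/k_\lambda}$.

Conversely, every output comes from an eigenvalue $\hat\mu$ within $C\varepsilon$ of $q(\Omega)$. By Steps 1 and 3, with $r$ small, this $\hat\mu$ lies inside one of the circles just considered. Step 2 now gives the one-to-one correspondence. $\square$

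### C.4 Proof of Proposition 6.3

Let $Lf=\lambda f$ and $L^*g=\bar\lambda g$, with $\langle f,g\rangle=1$. By analytic perturbation theory (Kato, 1995), the eigenvalue of $L+\epsilon\beta\cdot\nabla$ near $\lambda$ equals
$$\lambda+\epsilon\langle\beta\cdot\nabla f,g\rangle+O(\epsilon^2).$$
Suppose the linear term vanished for every real $\beta$. Then $\bar g\,\nabla f=0$ everywhere. On the open set $\{g\ne0\}$ we would have $\lambda f=Lf=0$, contradicting $\langle f,g\rangle=1$. So some $\beta$ gives a nonzero linear term, and so does each of its nonzero multiples.

Start the two processes from the same point and use the same sampling times. By Girsanov's theorem, the expected Kullback–Leibler divergence between their path laws on $[\tau_0,\tau_n]$ is at most
$$\tfrac14\,n^{-1}\|\beta\|_\infty^2\,\mathbb E(\tau_n-\tau_0)=\tfrac14\|\beta\|_\infty^2\,\mathbb ES_1 .$$
Scale $\beta$ so that this is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$.

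The invariant law of $L_n$ converges to $\pi$ in total variation, by perturbation of the simple eigenvalue $0$. Given the path and the times, the readings have the same law in both models. So for large $n$ the two experiments are at total variation distance at most $1/2$, while $|\lambda_n-\lambda|\ge2cn^{-1/2}$ for some $c>0$. The two error probabilities therefore sum to at least $1/2$. $\square$
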